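# A short proof of lower semicontinuity for strictly monotone parametric vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a parametric vector variational inequality in $R^n$ with a continuous operator and closed convex constraint sets having the Aubin property at the unperturbed solutions. We give a short proof that the solution map is lower semicontinuous when the unperturbed operator is strictly monotone with respect to the ordering cone. The proof consists of one application of the KKM lemma and one passage to the limit, with no scalarization. It yields the main theorem of Wong (2010) for the cone $R^m_+$. The printed statement of that theorem also allows proper subcones of $R^m_+$ with nonempty interior, and we show that it is false for each of them.

**Keywords** Parametric vector variational inequality · Lower semicontinuity · Strict monotonicity · KKM lemma

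## 1 Introduction

The study of vector variational inequalities goes back to Giannessi [7]. A basic question about their stability is whether every solution survives a small change of the data, that is, whether the solution map is lower semicontinuous.

Throughout, $C\ne R^m$ is a closed convex cone in $R^m$ with $\operatorname{Int}C\neq\emptyset$, and $L(R^n,R^m)$ is the space of linear maps. Let $M_0\times\Lambda_0$ be a neighborhood of a point $(\mu_0,\lambda_0)$ in a product of metric spaces, and let $X_0\subseteq R^n$. We are given a multifunction $K:\Lambda_0\to2^{R^n}$ with closed convex values and continuous maps $f_i:M_0\times X_0\to R^n$, $i=1,\dots,m$. Put
$$f(\mu,x)(u)=(\langle f_1(\mu,x),u\rangle,\dots,\langle f_m(\mu,x),u\rangle).$$
The solution set $S(\mu,\lambda)$ consists of the points $x\in K(\lambda)\cap X_0$ such that
$$f(\mu,x)(y-x)\notin-\operatorname{Int}C\quad\text{for all }y\in K(\lambda).\tag{1}$$

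Lee et al. [9] obtained Hölder-type stability of $S$ under strong monotonicity. Wong [11, Theorem 2.2] obtained lower semicontinuity assuming only strict monotonicity of the maps $f_i(\mu_0,\cdot)$, the Aubin property of $K$ and boundedness of $S(\mu_0,\lambda_0)$. Related results, under other hypotheses, are due to Cheng and Zhu [3], Gong [8], Chen, Li and Teo [1], and Peng, Yang and Peng [10].

These works all pass through scalar problems. In the setting of [11], that route has four steps:

1. Attach a multiplier to the given solution by a separation theorem.
2. Solve the resulting scalar inequality on $K(\lambda)$ truncated by a ball.
3. Show by a limit argument that the solution avoids the boundary sphere.
4. Remove the truncation.

The proof in [11] also uses a Hölder estimate for the truncated sets and a finite covering of $S(\mu_0,\lambda_0)$. Those two can be dispensed with, but the four steps then remain.

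The aim of this note is to replace steps 1, 2 and 4 by a single application of the KKM lemma to the vector problem itself (Lemma 2.2). What is left is a limit argument on a sphere, which we adapt from [11]. The use of the KKM lemma for existence in vector variational inequalities is classical (see, e.g., [2]). Lemma 2.2 is an alternative of Leray–Schauder type, whose scalar case is well known [5, Sect. 2.2]. The feature we add is to assign a different set to one distinguished point in the KKM argument. This produces a vector lying in $C$ itself, so no multiplier is needed.

One correction is necessary. In [11, Theorem 2.2] the cone is only required to lie in $R^m_+$. The proof there treats the multiplier as a nonnegative vector, which is guaranteed by the opposite inclusion $R^m_+\subseteq C$. We prove the theorem whenever $R^m_+\subseteq C$, and for arbitrary $C$ when strict monotonicity is taken with respect to $C$. Example 2.5 refutes the printed statement for every admissible $C\subsetneq R^m_+$. Thus our proof covers the only cone, $C=R^m_+$, for which the printed statement is true.

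Section 2 contains the proof and the example. For completeness, Sect. 3 gives a brief proof of the degree-theoretic companion theorem of [11].

## 2 An intersection-theoretic approach

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls. Since $C$ is a convex cone different from $R^m$,
$$C+\operatorname{Int}C\subseteq\operatorname{Int}C,\qquad 0\notin\operatorname{Int}C,\qquad C\cap(-\operatorname{Int}C)=\emptyset.\tag{2}$$
The only result we quote in this section is Fan's form of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma.

**Lemma 2.1** ([6, Lemma 1]) *Let $\emptyset\ne\Omega\subseteq R^n$, and let $F(y)$, $y\in\Omega$, be closed subsets of $R^n$, at least one of them compact. If $\operatorname{conv}A\subseteq\bigcup_{y\in A}F(y)$ for every finite $A\subseteq\Omega$, then $\bigcap_{y\in\Omega}F(y)\neq\emptyset$.*

**Lemma 2.2** *Let $\Omega\subseteq R^n$ be closed and convex, $B$ an open ball, $a\in\Omega\cap B$, and $h:\bar B\to L(R^n,R^m)$ continuous. Suppose that no $x\in\Omega\cap B$ satisfies*
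$$h(x)(y-x)\notin-\operatorname{Int}C\quad\text{for all }y\in\Omega.\tag{3}$$
*Then $h(x)(a-x)\in C$ for some $x\in\Omega\cap\partial B$.*

*Proof* Define a compact set $F(a)$ and closed sets $F(y)$, $y\in\Omega\setminus\{a\}$, by
$$F(a)=\{x\in\Omega\cap\bar B:\ h(x)(a-x)\in C\},$$
$$F(y)=R^n\setminus\{x\in B:\ h(x)(y-x)\in-\operatorname{Int}C\}.$$
To check the hypothesis of Lemma 2.1, take a convex combination $x=ta+\sum_{\ell=1}^p t_\ell y_\ell$ with $t\ge0$, $t_\ell>0$ and $y_\ell\in\Omega\setminus\{a\}$. Assume that $x$ lies in no $F(y_\ell)$. We must show that $t>0$ and $x\in F(a)$. This is clear if $p=0$, since then $x=a$. If $p\geq1$, then $x\in\Omega\cap B$ and, by linearity of $h(x)$,
$$t\,h(x)(a-x)=-\sum_{\ell=1}^p t_\ell\,h(x)(y_\ell-x)\in\operatorname{Int}C.$$
As $0\notin\operatorname{Int}C$, we get $t>0$ and $x\in F(a)$.

Hence some point $x$ belongs to all the sets $F(y)$, $y\in\Omega$. If $x$ were in $B$, it would satisfy (3): for $y\ne a$ because $x\in F(y)$, and for $y=a$ by (2). So $x\in F(a)\cap\partial B$. □

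We now return to problem (1). The multifunction $K$ has the *Aubin property of order $\alpha>0$* at a point $(\lambda_0,x_0)$ of its graph if there are $k,\epsilon_0>0$ such that
$$K(\lambda')\cap\bar B(x_0,\epsilon_0)\subseteq K(\lambda)+k\,d(\lambda',\lambda)^\alpha\bar B(0,1)\quad\text{for all }\lambda,\lambda'\text{ near }\lambda_0.\tag{4}$$
A multifunction is *lower semicontinuous* at a point if every open set that meets its value there also meets its values at all nearby points.

We call $f(\mu_0,\cdot)$ *strictly $C$-monotone* on a set $E$ if
$$\big(f(\mu_0,x)-f(\mu_0,x')\big)(x-x')\in\operatorname{Int}C\quad\text{for all distinct }x,x'\in E.$$
For $C=R^m_+$ this says exactly that every $f_i(\mu_0,\cdot)$ is strictly monotone on $E$. The latter condition therefore implies strict $C$-monotonicity whenever $R^m_+\subseteq C$.

**Theorem 2.3** *Suppose that $S(\mu_0,\lambda_0)$ is nonempty, $X_0$ is a neighborhood of it, and*

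*(i) $f(\mu_0,\cdot)$ is strictly $C$-monotone on $X_0\cap K(\lambda_0)$;*

*(ii) $K$ has the Aubin property of order $\alpha>0$ at $(\lambda_0,x_0)$ for each $x_0\in S(\mu_0,\lambda_0)$.*

*Then for every open set $Q_0\supseteq S(\mu_0,\lambda_0)$ there is a neighborhood $U_0\times V_0$ of $(\mu_0,\lambda_0)$ such that*

*(a) $S(\mu,\lambda)\cap Q_0\neq\emptyset$ for all $(\mu,\lambda)\in U_0\times V_0$;*

*(b) the map $(\mu,\lambda)\mapsto S(\mu,\lambda)\cap Q_0$ is lower semicontinuous at $(\mu_0,\lambda_0)$.*

When $S(\mu_0,\lambda_0)$ is bounded we may take $Q_0$ bounded, and for $C=R^m_+$ this is [11, Theorem 2.2]. The choice $Q_0=R^n$ gives lower semicontinuity of $S$ itself, with no boundedness assumption.

*Proof* Fix $x_0\in S(\mu_0,\lambda_0)$ and any ball $B=B(x_0,r)$ with $r\le\epsilon_0$ and $\bar B\subseteq X_0\cap Q_0$. Both assertions follow once we show that $S(\mu,\lambda)$ meets $B$ for all $(\mu,\lambda)$ near $(\mu_0,\lambda_0)$.

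Suppose instead that $S(\mu_j,\lambda_j)\cap B=\emptyset$ along a sequence $(\mu_j,\lambda_j)\to(\mu_0,\lambda_0)$. By (4) with $\lambda'=\lambda_0$, for large $j$ there are points $a_j\in K(\lambda_j)\cap B$ with $a_j\to x_0$. Lemma 2.2 gives $x_j\in K(\lambda_j)\cap\partial B$ such that
$$f(\mu_j,x_j)(a_j-x_j)\in C.$$
Along a subsequence, $x_j\to\bar x\in\partial B$, so $\bar x\ne x_0$. By (4) with $\lambda=\lambda_0$ we have $\operatorname{dist}(x_j,K(\lambda_0))\to0$, so $\bar x\in K(\lambda_0)$. Passing to the limit gives $f(\mu_0,\bar x)(x_0-\bar x)\in C$. Now (i) and (2) yield
$$f(\mu_0,x_0)(x_0-\bar x)=f(\mu_0,\bar x)(x_0-\bar x)+\big(f(\mu_0,x_0)-f(\mu_0,\bar x)\big)(x_0-\bar x)\in\operatorname{Int}C.$$
Thus $x_0$ violates (1) at $y=\bar x$, a contradiction. □

*Remark 2.4* In $R^n$, Lemma 2.1 is a standard equivalent of Brouwer's fixed point theorem. A tool of this strength cannot be avoided, because Theorem 2.3 immediately implies Brouwer's theorem. Indeed, let $T$ be a continuous self-map of $\bar B(0,1)$, extended to $R^n$ by composing with the radial retraction. Take $m=1$, $C=R_+$, $K\equiv X_0=R^n$, $\mu_0=0$, and
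$$f_1(0,x)=x,\qquad f_1(\mu,x)=x-\mu T(x/\mu)\quad(0<\mu\le1).$$
By (a), $f_1(\mu,\cdot)$ has a zero $x$ for small $\mu>0$, and $x/\mu$ is a fixed point of $T$. In [11] the same tool enters through the solvability of scalar variational inequalities on compact convex sets.

The next example shows that, for a proper subcone of $R^m_+$, condition (i) cannot be replaced by strict monotonicity of the maps $f_i(\mu_0,\cdot)$.

*Example 2.5* Let $C\subsetneq R^m_+$ be any closed convex cone with nonempty interior. The connected set $\operatorname{Int}R^m_+$ meets both $C$ and its complement, so it contains a point $b\in\partial C$. Choose $c\in\operatorname{Int}C$ so small that $0<c_i<b_i$ for all $i$. Let $n=1$, $M_0=\Lambda_0=X_0=R$, $K\equiv R$, $(\mu_0,\lambda_0)=(0,0)$, and
$$f_i(\mu,x)=e^x\big(b_i+(x^2+\mu^2)c_i\big).$$
The constant map $K$ has the Aubin property. Each $f_i(0,\cdot)$ is strictly increasing, because its derivative is
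$$e^x\big(b_i+(x^2+2x)c_i\big)\ge e^x(b_i-c_i)>0.$$
The vector $v=(f_1(\mu,x),\dots,f_m(\mu,x))$ has positive entries, so $x$ solves (1) if and only if $v\notin\operatorname{Int}C$. By (2) and the choice of $b$, this happens exactly when $x=\mu=0$. Hence $S(0,0)=\{0\}$, while $S(\mu,\lambda)=\emptyset$ for all $\mu\neq0$. All the printed hypotheses of [11, Theorem 2.2] hold, and both of its conclusions fail.

## 3 The degree-theoretic case

The second theorem of [11] assumes a nonzero index in place of monotonicity. The proof below is a condensed form of the one given there, and we claim no new idea in it.

We use two properties of the Brouwer degree [4, Chap. 1]. Let $\phi,\psi:\bar B\to R^n$ be continuous on a closed ball, with $\|\psi-\phi\|<\|\phi\|$ at each point of $\partial B$. Then $\deg(\psi,B,0)=\deg(\phi,B,0)$, and if this number is nonzero, $\psi$ has a zero in $B$. The index of an isolated zero is the degree on all sufficiently small balls centered at it.

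Fix $\xi\neq0$ with $\langle\xi,z\rangle\ge0$ for all $z\in C$. For $\rho>0$ put
$$F_\rho(\mu,\lambda,x)=x-\Pi_{K(\lambda)}\Big(x-\rho\sum_{i=1}^m\xi_if_i(\mu,x)\Big),$$
where $\Pi$ denotes the metric projection. A zero $x$ of $F_\rho(\mu,\lambda,\cdot)$ lies in $K(\lambda)$ and satisfies $\langle\xi,f(\mu,x)(y-x)\rangle\ge0$ for all $y\in K(\lambda)$. Since $\xi$ is negative on $-\operatorname{Int}C$, it follows that $x\in S(\mu,\lambda)$.

**Theorem 3.1** ([11, Theorem 3.3]) *Let $X_0$ be open and let $x_0$ be an isolated point of $S(\mu_0,\lambda_0)$. Suppose that*

*(i) $(\lambda,z)\mapsto\Pi_{K(\lambda)}(z)$ is continuous on $\Lambda_0\times X_0$;*

*(ii) for all small $\rho>0$, the point $x_0$ is a zero of $F_\rho(\mu_0,\lambda_0,\cdot)$ with nonzero index.*

*Then assertions (a) and (b) of Theorem 2.3 hold for some open ball $Q_0$ centered at $x_0$ and some neighborhood $U_0\times V_0$ of $(\mu_0,\lambda_0)$.*

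*Proof* Fix $\rho$ as in (ii), so small that $x_0-\rho\sum_i\xi_if_i(\mu_0,x_0)\in X_0$. By (i), $F_\rho$ is continuous near $(\mu_0,\lambda_0,x_0)$. Choose $Q_0$ with $S(\mu_0,\lambda_0)\cap Q_0=\{x_0\}$, and let $B$ be any sufficiently small ball centered at $x_0$ with $\bar B\subseteq Q_0$.

On the compact set $\partial B$, the map $F_\rho(\mu_0,\lambda_0,\cdot)$ is bounded away from zero and is the uniform limit of $F_\rho(\mu,\lambda,\cdot)$ as $(\mu,\lambda)\to(\mu_0,\lambda_0)$. For $(\mu,\lambda)$ near $(\mu_0,\lambda_0)$, the two maps therefore have the same nonzero degree on $B$, and so $S(\mu,\lambda)$ meets $B$. This gives (a) and (b). □
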